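# A Short Proof of Proximal Identification in Infinite-Horizon Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the identification theorem of Li et al. (2025) for discounted, confounded partially observable Markov decision processes (POMDPs) with continuous actions. The theorem says that $Q$- and $V$-bridge functions exist and can be obtained from an observable conditional moment equation. We absorb the whole future into one bounded outcome. One application of the Riesz representation theorem then produces the bridge, and one error identity gives the moment equation and its converse. The summability condition in the proof is necessary for a square-integrable bridge, and an example shows that its finite-horizon counterpart is not sufficient.

## 1 Introduction

Offline reinforcement learning evaluates a policy from data collected under another one. When the recorded actions depend on a hidden state, the usual Bellman equation on the observed variables no longer determines the policy value. Proximal causal inference treats this problem with bridge functions, which are functions of observed proxies whose conditional means reproduce latent quantities.

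For a single decision, Miao et al. (2018) obtained bridges from completeness and Picard's theorem; see also Kallus et al. (2021). Sequential extensions are of two kinds. Over a finite horizon, Miao et al. (2022) and Hong et al. (2024) solve one integral equation per stage, working backward from the last. Over an infinite horizon, Shi et al. (2022) and Uehara et al. (2023) assume existence, with a pointer to Picard's theorem. They show that bridges solve an observable Bellman equation and, separately, that under completeness its solutions identify the policy value.

The main theorem of Li et al. (2025, Theorem 3.1) asserts both existence and the observable equation, for an infinite horizon and continuous actions. Its difficulty is that the unknown appears on both sides of the equation, and there is no last stage to start from. The theorem is stated under regularity conditions that the main text does not list, although it points to Picard's theorem. We have not had access to the supplementary material, so we state such conditions explicitly and compare our argument with the neighboring results above.

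This paper makes three contributions. First, we prove the theorem without a recursion over stages, a limit in the horizon, or a fixed-point construction of the bridge. Second, we show that our summability condition follows from the existence of a square-integrable bridge, so it costs no generality. Third, we show that solvability of every one-step equation, which drives the finite-horizon argument, does not give an infinite-horizon bridge.

Several ideas are borrowed. The use of the two completeness conditions comes from Miao et al. (2018). Passing between observable and latent Bellman equations is due to Shi et al. (2022) and Uehara et al. (2023), whose arguments are the closest to ours. The Riesz step is the rank-one case of the range criterion of Douglas (1966).

## 2 Preliminaries

At time $u$, let $S_u$ be the hidden state, $O_u$ the observed state, $W_u$ the reward proxy, $A_u$ the action and $R_u$ a uniformly bounded reward. All spaces are standard Borel. The transition kernel $\mathbf P(ds',do'\mid s,o,a)$ and the mean reward $r(s,o,a)$ do not depend on time, and $\gamma\in[0,1)$. Expectations refer to the behavior policy, which may use both states. The target policy $\pi(da\mid o)$ uses only the observed one.

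For a function $g$ with $o$ and $a$ among its arguments, write $\pi g=\int g\,\pi(da\mid o)$. The transition kernel of $x=(s,o,a)$ under $\pi$ is given by
$$Ph(x)=\int \pi h(s',o')\,\mathbf P(ds',do'\mid x).$$
The latent value functions and the policy value are
$$q^\pi=\sum_{k\ge0}\gamma^kP^kr,\qquad v^\pi=\pi q^\pi,\qquad J(\pi)=\mathbb E[v^\pi(S_0,O_0)].$$
Both functions are bounded, and $q^\pi=r+\gamma Pq^\pi$.

Fix $t\ge1$, mark time $t+1$ by a prime, and put
$$X=(S_t,O_t,A_t),\qquad Y=(O_t,W_t,A_t),\qquad Z=(O_{t-1},A_{t-1},O_t,A_t).$$
Let $\mu$ be the law of $X$. Let $\nu_u$ be the joint law of $(S_u,O_u)$ and a fresh action drawn from $\pi(\cdot\mid O_u)$. Finally, let $\mathcal H_u=\sigma(S_j,O_j,A_j:j\le u)$.

## 3 Methodology

Section 3.1 states the theorem and Section 3.2 explains the idea of the proof. The complete proof is in Supplement A.

### 3.1 Identification Results

The first three assumptions describe the causal graph in Figure 1 of Li et al. (2025).

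**Assumption 1 (Markov property).** Given $(X,Z)$, the law of $(S',O')$ is $\mathbf P(\cdot\mid X)$.

**Assumption 2 (Reward proxy).** For some kernel $\omega$ and every $u$, the law of $W_u$ given $\mathcal H_u$ is $\omega(\cdot\mid S_u,O_u)$.

**Assumption 3 (Action proxy).** $R_t$ is independent of $Z$ given $X$.

The independences that Li et al. list for $W_u$ look back only one step, whereas their graph gives Assumption 2. We follow the graph, because Proposition 4.3 shows that the listed independences alone are not enough. As in Miao et al. (2018), completeness is understood at each fixed observed state and action.

**Assumption 4 (Completeness).** For almost every $(o,a)$, conditionally on $(O_t,A_t)=(o,a)$:

(a) a square-integrable $h(S_t)$ with $\mathbb E[h(S_t)\mid Z]=0$ is zero;

(b) a square-integrable $f(Z)$ with $\mathbb E[f(Z)\mid Y]=0$ is zero.

For the regularity conditions, write $\langle F_1,F_2\rangle=\mathbb E[F_1F_2\mid O_t=o,A_t=a]$ and define the bounded outcome
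$$G=R_t+\gamma v^\pi(S',O').$$

**Assumption 5 (Regularity).**

(a) The laws $\nu_0,\nu_t,\nu_{t+1}$ have square-integrable densities with respect to $\mu$.

(b) For almost every $(o,a)$ there is a singular system: numbers $\sigma_j>0$ and families $\psi_j(Z)$, $\varphi_j(Y)$, each orthonormal for $\langle\cdot,\cdot\rangle$, with $\mathbb E[f(Z)\mid Y]=\sum_j\sigma_j\langle f,\psi_j\rangle\varphi_j$ for all square-integrable $f$. Moreover,
$$\sum_j\sigma_j^{-2}\langle G,\psi_j\rangle^2\le c(o,a)^2,\qquad\text{where }\ \mathbb E[c(O_t,A_t)^2]<\infty .$$

Part (a) is an overlap condition, which makes averages over target actions well defined and integrable. Part (b) is Picard's summability condition for the outcome $G$. A singular system exists whenever the conditional expectation operator is compact, and on finite spaces all of (b) is automatic.

A *$Q$-bridge* is a square-integrable function $Q$, and a *$V$-bridge* is an integrable function $V$, such that, respectively,
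$$\mathbb E[Q(O_t,W_t,A_t)\mid S_t,O_t,A_t]=q^\pi(S_t,O_t,A_t),\tag{3.1}$$
$$\mathbb E[V(O_t,W_t)\mid S_t,O_t]=v^\pi(S_t,O_t).\tag{3.2}$$

**Theorem 3.1 (Identification).** *Suppose Assumptions 1–5 hold.*

*(i) A $Q$-bridge exists.*

*(ii) For every $Q$-bridge $Q$, the function $V=\pi Q$ is a $V$-bridge, $J(\pi)=\mathbb E[V(O_0,W_0)]$, and*
$$\mathbb E\big[Q(O_t,W_t,A_t)-R_t-\gamma V(O_{t+1},W_{t+1})\mid O_{t-1},A_{t-1},O_t,A_t\big]=0.\tag{3.3}$$

*(iii) A square-integrable solution $Q$ of (3.3), with $V=\pi Q$, is a $Q$-bridge if and only if $\mathbb E[V(O',W')\mid X]$ is essentially bounded. In particular, every bounded solution is a bridge. If $P(x,\cdot)\le M\mu$ for some constant $M$ and all $x$, then every square-integrable solution is a bridge.*

Parts (i) and (ii) give the theorem of Li et al.: both bridges exist, and a solution of (3.3) provides them. Part (iii) says exactly which solutions do so. Its last condition holds when the density of $\mu$ is bounded below and that of $P$ is bounded above, which is the kind of coverage in their Assumption 10.

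The proof also shows that the same pair $(Q,V)$ satisfies (3.1)–(3.3) at any other time $u\ge1$ at which $\nu_u$, $\nu_{u+1}$ and the law of $(S_u,O_u,A_u)$ have densities in $L^2(\mu)$. For stationary data this is every time.

### 3.2 Reduction to One Period

Since $\mathbb E[G\mid X]=q^\pi(X)$, a $Q$-bridge is a one-period bridge for the outcome $G$. This outcome is unobserved, which does not matter for existence, and it does not involve the unknown $Q$. We therefore solve $\mathbb E[Q(Y)-G\mid Z]=0$ once, instead of solving (3.3) directly.

Everything else is read from the error $h(X)=\mathbb E[Q(Y)\mid X]-q^\pi(X)$. For any square-integrable $Q$, the left side of (3.3) equals $\mathbb E[(h-\gamma Ph)(X)\mid Z]$. This identity gives both (ii) and (iii).

## 4 Theoretical Results

This section examines whether the hypotheses can be weakened. The proof of Theorem 3.1 uses none of these results.

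**Proposition 4.1.** *Under Assumptions 1–3 and 4(a), a $Q$-bridge exists if and only if, for some constant $C$,*
$$|\mathbb E[Gf(Z)]|\le C\,\big\|\mathbb E[f(Z)\mid Y]\big\|_2\quad\text{for all square-integrable }f.\tag{4.1}$$
*If a $Q$-bridge and the singular systems exist, then the summability condition in Assumption 5(b) holds.*

The proof of Theorem 3.1 uses Assumptions 4(b) and 5(b) only to derive (4.1). It therefore applies, with or without compactness, to every model satisfying the remaining assumptions in which a square-integrable bridge exists.

A natural alternative is to assume that every one-step equation is solvable, as in the recursion of Miao et al. (2022). This fails.

**Proposition 4.2.** *For each $\gamma\in[1/4,1)$ there is a stationary model that satisfies Assumptions 1–4 and 5(a), has singular systems, and has the following property. For every square-integrable $g$, the equation*
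$$\mathbb E[Q(Y)-R_t-\gamma g(O',W')\mid Z]=0\tag{4.2}$$
*has a square-integrable solution, yet there is no $V$-bridge and no $Q$-bridge.*

The last result explains the form of Assumption 2.

**Proposition 4.3.** *Let $\gamma>0$. If $\mathcal H_u$ in Assumption 2 is replaced by $\sigma(S_j,O_j,A_j:j=u-1,u)$, then the unique $Q$-bridge can violate (3.3). This can happen while Assumptions 1 and 3–5, and all the independences listed by Li et al., hold.*

## 5 Discussion

The infinite horizon enters the existence proof only through the bounded function $v^\pi$. The action space enters only through an integral against $\pi$, so discrete and continuous actions are treated alike. Proposition 4.2 shows why it helps to sum the rewards before inverting the proxy channel: discounting contracts latent values, but it need not contract their bridges.

Like Picard conditions in general, Assumption 5(b) is a smoothness requirement that is hard to check from data. Our argument concerns identification only, and does not address the estimation and regret bounds of Li et al. (2025).

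## Supplementary Material

### A Proof of Theorem 3.1

**The error identity.** Let $Q(Y)$ be square-integrable, put $V=\pi Q$, and define
$$h(s,o,a)=\int Q(o,w,a)\,\omega(dw\mid s,o)-q^\pi(s,o,a).$$
Then $h\in L^2(\mu)$, and $Q$ is a bridge exactly when $h=0$ $\mu$-a.e. Assumptions 1 and 3 give $\mathbb E[G\mid X,Z]=(r+\gamma Pq^\pi)(X)=q^\pi(X)$. Hence, by Assumption 2,
$$\mathbb E[Q(Y)-G\mid X,Z]=h(X).\tag{A.1}$$

Let $u\in\{0,t,t+1\}$. The function $\int|Q|\,d\omega$ lies in $L^2(\mu)$, so it is $\nu_u$-integrable by Assumption 5(a). We may therefore exchange the integrals against $\omega$ and $\pi$, and Assumption 2 gives
$$\mathbb E[V(O_u,W_u)-v^\pi(S_u,O_u)\mid\mathcal H_u]=\pi h(S_u,O_u).\tag{A.2}$$
Take $u=t+1$, condition on $(X,Z)$ using Assumption 1, and subtract $\gamma$ times the result from (A.1):
$$\mathbb E[Q(Y)-R_t-\gamma V(O',W')\mid X,Z]=(h-\gamma Ph)(X).\tag{A.3}$$

**Proof of (i).** Let $f=f(Z)$ be square-integrable, and condition on $(O_t,A_t)=(o,a)$. A function of $Z$ orthogonal to every $\psi_j$ has conditional mean zero given $Y$, so it vanishes by Assumption 4(b). Thus $f=\sum_j\langle f,\psi_j\rangle\psi_j$, and the Cauchy–Schwarz inequality gives
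$$|\langle G,f\rangle|=\Big|\sum_j\frac{\langle G,\psi_j\rangle}{\sigma_j}\,\sigma_j\langle f,\psi_j\rangle\Big|\le c(o,a)\,\big\langle\mathbb E[f\mid Y],\mathbb E[f\mid Y]\big\rangle^{1/2}.$$
Averaging over $(o,a)$ and using Cauchy–Schwarz again yields (4.1), with $C=\|c\|_2$.

By (4.1), the map $\mathbb E[f\mid Y]\mapsto\mathbb E[Gf]$ is a well-defined bounded linear functional on a subspace of $L^2(Y)$. The Riesz representation theorem, applied on the closure of that subspace, gives $Q\in L^2(Y)$ with
$$\mathbb E[Gf]=\mathbb E\big[Q(Y)\,\mathbb E[f\mid Y]\big]=\mathbb E[Q(Y)f]\qquad\text{for all }f.$$
So $\mathbb E[Q(Y)-G\mid Z]=0$. By (A.1) this says $\mathbb E[h(X)\mid Z]=0$. Assumption 4(a), applied to $h(\cdot,o,a)$, gives $h=0$ $\mu$-a.e.

**Proof of (ii).** Since $h=0$ $\mu$-a.e. and $\nu_u\ll\mu$, the right side of (A.2) vanishes. The case $u=t$ gives (3.2), and $u=0$ gives the formula for $J(\pi)$. The case $u=t+1$ gives $Ph(X)=0$, so (A.3) gives (3.3).

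**Proof of (iii).** By (A.2), $\mathbb E[V(O',W')\mid X]=(Pq^\pi+Ph)(X)$. The stated condition therefore means $Ph\in L^\infty(\mu)$. It holds for a bridge, since then $Ph=0$.

Conversely, suppose that $Ph\in L^\infty(\mu)$ and (3.3) holds. Then $h-\gamma Ph\in L^2(\mu)$, so (A.3) and Assumption 4(a) give $h=\gamma Ph$. In particular $h\in L^\infty(\mu)$. Because $\mu P=\nu_{t+1}\ll\mu$,
$$\|h\|_\infty=\gamma\|Ph\|_\infty\le\gamma\|h\|_\infty,$$
and so $h=0$.

Finally, a bounded $Q$ has a bounded $V$, and $P(x,\cdot)\le M\mu$ implies $|Ph|\le M\,\mathbb E|h(X)|$. ∎

### B Proofs for Section 4

**Proof of Proposition 4.1.** Sufficiency is the second paragraph of the proof of (i). Conversely, if $Q$ is a bridge, then (A.1) gives $\mathbb E[G\mid Z]=\mathbb E[Q(Y)\mid Z]$. Hence $\mathbb E[Gf]=\mathbb E[Q(Y)\,\mathbb E[f\mid Y]]$, and (4.1) holds with $C=\|Q\|_2$.

The same calculation given $(o,a)$ shows that $\langle G,\psi_j\rangle=\sigma_j\langle Q,\varphi_j\rangle$. By Bessel's inequality we may take $c(o,a)^2=\langle Q,Q\rangle$. ∎

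In both examples below, $O_u$ is constant, $S_u,A_u,W_u$ are angles, $R_u=\cos S_u$, and the target policy is uniform. Densities are taken with respect to the uniform law on the circle. Convolution with a density is injective when none of its Fourier coefficients vanishes.

**Proof of Proposition 4.2.** The example adapts Weierstrass's lacunary series. Let $S_0$ be uniform and
$$S_{u+1}=2S_u+\xi_u,\qquad A_u=2S_u+\eta_u,\qquad W_u=S_u+\varepsilon_u,$$
with independent noises. Here $\xi_u$ and $\eta_u$ are $N(0,6)$, with wrapped density $p$. The noise $\varepsilon_u$ is the sum of independent $N(0,2)$ and standard Laplace variables. Its wrapped density $b$ has Fourier coefficients $b_n=e^{-n^2}/(1+n^2)$. The process is stationary and satisfies Assumptions 1–3.

The density of $(A_{t-1},S_t,W_t,A_t)$ at $(z,s,w,a)$ is
$$(p*p)(z-s)\,b(w-s)\,p_a(s),\qquad\text{where }p_a(s)=p(a-2s).$$
It is bounded above and away from zero. So Assumption 5(a) holds, and the conditional expectation operators are Hilbert–Schmidt and have singular systems. The two equations in Assumption 4 read
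$$p*p*(p_ah)=0\qquad\text{and}\qquad b*\big(p_a\cdot(p*p*f)\big)=0.$$
They force $h=0$ and $f=0$, because the convolutions are injective and $p_a>0$.

Next,
$$\mathbb E[e^{inW_t}\mid X,Z]=b_ne^{inS_t},\qquad \mathbb E[e^{inW'}\mid X,Z]=b_ne^{-3n^2}e^{2inS_t}.$$
For $g(w)=\sum_ng_ne^{inw}$ in $L^2$, equation (4.2) is therefore solved by
$$Q(w)=\frac{\cos w}{b_1}+\gamma\sum_n\frac{1+4n^2}{1+n^2}\,g_ne^{2inw}.$$
This function lies in $L^2$, since the multipliers in the sum are at most $4$.

On the other hand, iterating $\mathbb E[e^{inS'}\mid X]=e^{-3n^2}e^{2inS_t}$ gives
$$v^\pi(s)=\sum_{k\ge0}\gamma^ke^{1-4^k}\cos(2^ks).$$
A $V$-bridge would satisfy $b*V=v^\pi$. Its Fourier coefficient at $2^k$ would then be $\tfrac e2\gamma^k(1+4^k)\ge\tfrac e2$, contradicting the Riemann–Lebesgue lemma. There is no $Q$-bridge either, since by (A.2) it would yield a $V$-bridge. ∎

**Proof of Proposition 4.3.** Let $(A_u)_{u\in\mathbb Z}$ be independent and uniform. Let $S_{u+1}=A_u+\xi_u$, with independent $N(0,2)$ noises of wrapped density $p$. Given all states and actions, draw the $W_u$ independently with densities
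$$p(w-S_u)+\kappa D_u\cos w,\qquad D_u=\cos A_{u-2}-e^{-1}\cos S_{u-1},$$
where $0<\kappa<\tfrac12\min p$.

The variable $D_u$ has mean zero given $(S_{u-1},A_{u-1},S_u,A_u)$. Given these four variables, $W_u$ thus has density $p(w-S_u)$. This verifies the weakened Assumption 2 and the proxy conditions listed by Li et al. The Markov property and Assumption 3 are immediate.

The density of $(A_{t-1},S_t,W_t,A_t)$ is $p(s-z)p(w-s)$. As above, Assumptions 4 and 5(a) hold and singular systems exist. Since $q^\pi(s,a)=\cos s+\gamma e^{-1}\cos a$, the unique $Q$-bridge and its average are
$$Q(w,a)=e\cos w+\gamma e^{-1}\cos a,\qquad V(w)=e\cos w.$$
Identity (A.1) still holds, so the Bessel argument for Proposition 4.1 gives Assumption 5(b). However, the left side of (3.3) equals
$$-\frac{\gamma e\kappa}{2}\,\mathbb E[D_{t+1}\mid Z]=-\frac{\gamma e\kappa}{2}\,(1-e^{-2})\cos A_{t-1},$$
which is not zero. ∎
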